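# On the uniqueness of equilibria of minimal-time mean field games with forward vision

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study first-order minimal-time mean field games for crowd motion in which an agent is slowed only by those in a cone of vision around their heading. We assume that the cone opens less than 180° and that the velocity sets are uniformly convex and nearly round. We also assume that the visual range is small compared with the distance to the target and with the scales on which speeds and walls vary. These conditions limit neither the size of the domain nor the duration of the game, and no monotonicity is required. Without state constraints, for $C^2$ interactions vanishing near the target and a bounded initial density, the equilibrium is unique. With state constraints, Lipschitz data, and a blind zone around each agent, every rule for breaking ties determines exactly one equilibrium, which best-response iteration reaches in finitely many steps. In that setting, an arbitrarily small random time-dependent perturbation of the terrain makes the equilibrium almost surely unique. The angle is sharp: at 180°, uniqueness can fail for arbitrarily weak interactions.

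## I. Introduction

Mean field games (MFGs) were introduced by Lasry and Lions [1] and by Huang, Malhamé, and Caines [2] to describe large populations of rational agents. Their equilibria usually come from a fixed point theorem. Uniqueness is known mainly under a monotonicity condition, or when the interaction accumulated over the whole horizon is small.

This paper concerns the minimal-time MFGs of Mazanti and Santambrogio [3], in which agents try to reach a target as early as possible while the crowd limits their speed. Equilibria exist [3], and Sadeghi Arjmand and Mazanti [4], [5] showed that they solve the MFG system even with state constraints and merely Lipschitz data. Whether the model predicts a single evolution has been discussed in remarks ([3, Remark 7.1], [6, Remark 4.9], [7, Remark 5.7]), but we know of no published uniqueness theorem. The usual uniqueness condition for games with congestion fails for speed constraints [8], and the question is left open for a related model in [9].

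We obtain uniqueness from the fact that pedestrians look ahead. To express it, we let the maximal speed of [4] depend on the heading. Two properties of optimal trajectories established in [4] for isotropic speeds are our starting point: they turn slowly, even along walls, and their direction is unique at intermediate points. The first implies that anyone seen by an optimal agent can reach the target before that agent. The second implies that the later agents, who might be seen after a deviation, do not affect the optimal choice. The forward–backward equilibrium problem thus becomes an initial value problem whose evolution variable is the *arrival time*.

Our main results are the following. The first three assume the forward vision hypothesis (H4) with a constant $\eta$ below a threshold.

- Theorem 4.2 allows state constraints, Lipschitz data, and any initial measure, and assumes a blind zone around each agent. It identifies all equilibria, one for each tie-breaking rule, and computes them by finitely many best responses.
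- Theorem 4.4 shows that, in the same setting, a small random time-dependent terrain almost surely removes the ties and makes the equilibrium unique.
- Theorem 4.5 gives uniqueness with neither a blind zone nor a perturbation, for smooth games without state constraints and with a bounded initial density.
- Proposition 5.1 shows that uniqueness can fail for an opening of 180°, however small $\eta$ is.

Hypothesis (H4) is a smallness condition. In concrete models it restricts the relative slowdown to a fixed fraction, which we do not compute. That fraction is independent of the size of the domain and of the crowd (Example 2.4), so the accumulated interaction may be arbitrarily large. Theorem 4.2(a) needs no smallness, and it gives uniqueness for a class of radial games of the exact form of [4] with congestion of any strength (Corollary 4.3). We do not treat state constraints without a blind zone.

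Cones of vision are standard in crowd models. Cristiani, Priuli, and Tosin [10] use an opening of about 170° in a model that includes an MFG. Al Reda and Maury [11] exploit an acyclic vision graph to solve an instantaneous game among finitely many pedestrians with prescribed desired velocities. In our setting the order itself depends on the unknown equilibrium. Building equilibria cohort by cohort is classical for queueing networks with a common origin or destination [12], [13]. Our removal of ties adapts the idea of the isolation lemma [14].

Section II describes the model. Section III studies the optimal control problem, Section IV proves the uniqueness theorems, and Section V gives the counterexample.

*Notation.* We write $\mathbb S$ for the unit sphere of $\mathbb R^d$ and $d_\Gamma$ for the Euclidean distance to $\Gamma$. The set $\mathcal P(Y)$ of Borel probability measures on $Y$ carries the weak topology. Evaluation of curves at time $t$ is denoted by $e_t$, and pushforward by $\#$. The letter $C$ denotes constants that may change from line to line.

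## II. Description of the MFG model and preliminary results

Fix a bounded open set $\Omega\subset\mathbb R^d$, a nonempty closed target $\Gamma\subset\bar\Omega$, and constants $\Lambda\ge1$ and $L>0$. The following hypothesis is assumed throughout.

**(H1)** There is $D>0$ such that any $x,y\in\bar\Omega$ are joined in $\bar\Omega$ by a curve of length at most $D|x-y|$. If $|x-y|\le1/L$, they are joined by one of length at most $|x-y|(1+L^2|x-y|^2)$.

Convex domains satisfy (H1) for every $L$. Connected $C^{1,1}$ domains satisfy it when $1/L$ is at most the reach of $\bar\Omega$ [15]. Thus $L$ reflects the local shape of the walls and not the size of $\Omega$.

### A. The auxiliary optimal control problem

We describe the dynamics by the *pace*, the inverse of the maximal speed. Let $\mathcal F(\Lambda,L)$ be the convex set of fields $f:\mathbb R_+\times\bar\Omega\times\mathbb R^d\to\mathbb R_+$, positively homogeneous of degree one in the last variable $v$, such that

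- $\Lambda^{-1}|v|\le f(t,x,v)\le\Lambda|v|$;
- $v\mapsto f(t,x,v)-\Lambda^{-1}|v|$ is convex;
- $|f(t,x,v)-f(t',x',v)|\le L(|t-t'|+|x-x'|)|v|$.

A Lipschitz curve $\gamma$ in $\bar\Omega$ is *admissible* if $f(t,\gamma,\dot\gamma)\le1$ a.e. The control problem of [4] is the case $f=|v|/k(t,x)$. We write $\|f\|_0$ for the supremum of $|f|$ over $|v|=1$.

The *arrival time* $T_f(t,x)$ is the earliest time $s\ge t$ at which an admissible curve with $\gamma(t)=x$ can be in $\Gamma$. The value function is $\varphi_f=T_f-t$. The set $\operatorname{Opt}(f,t,x)$ consists of the admissible curves that equal $x$ on $[0,t]$, are in $\Gamma$ at time $T_f(t,x)$, and are constant afterwards.

**Proposition 2.1.** *Let $f,g\in\mathcal F(\Lambda,L)$. There is $C$, depending only on $\Lambda,L,D$ and $\operatorname{diam}\Omega$, such that the following hold.*

*(a) $\operatorname{Opt}(f,t,x)\neq\varnothing$ and $\Lambda^{-1}d_\Gamma\le\varphi_f\le\Lambda Dd_\Gamma$. The function $T_f$ is nondecreasing along admissible curves. If $\gamma\in\operatorname{Opt}(f,t_0,x)$ and $t\ge t_0$, then $T_f(t,\gamma(t))=\max\{t,T_f(t_0,x)\}$.*

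*(b) $T_f$ is $C$-Lipschitz, $T_f(t+h,x)\ge T_f(t,x)+h/C$ for $h\ge0$, and $|T_f-T_g|\le C\|f-g\|_0$.*

*(c) Optimal trajectories satisfy $f(t,\gamma,\dot\gamma)=1$ a.e. between departure and arrival.*

*(d) If $f_n\to f$ locally uniformly in $\mathcal F(\Lambda,L)$, $(t_n,x_n)\to(t,x)$, and $\gamma_n\in\operatorname{Opt}(f_n,t_n,x_n)$, then a subsequence of $(\gamma_n)$ converges to an element of $\operatorname{Opt}(f,t,x)$.*

*Proof.* We follow the isotropic case [3, Section 4]. By convexity, admissibility is preserved under locally uniform limits of curves and fields. So (a) follows from (H1), the Arzelà–Ascoli theorem, and dynamic programming.

Define the *clock* of a Lipschitz path $\zeta:[a,b]\to\bar\Omega$ started at time $t$ by
$$\dot\Theta=f(\Theta,\zeta,\dot\zeta),\qquad\Theta(a)=t.\tag{1}$$
Reparametrizing $\zeta$ by its clock gives an admissible curve. If $\zeta$ is already admissible and $t=a$, then $w(r)=r-\Theta(r)$ solves $\dot w=1-f(r,\zeta,\dot\zeta)+\alpha w$ with $\alpha$ bounded. Hence $\Theta(b)\le b$, strictly unless $f(r,\zeta,\dot\zeta)=1$ a.e. This proves (c). It also shows that $T_f(t,x)$ is the minimum of $\Theta(b)$ over paths from $x$ to $\Gamma$ of length at most $\ell=\Lambda^2D\operatorname{diam}\Omega$.

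Along such a path, Grönwall's inequality shows that a delay at departure is multiplied by a factor in $[e^{-L\ell},e^{L\ell}]$, and that replacing $f$ by $g$ changes $\Theta(b)$ by at most $C\|f-g\|_0$. Together with $T_f(t,x)\le T_f(t+\Lambda D|x-y|,y)$, this gives (b). The same estimate on bounded time intervals gives $T_{f_n}(t_n,x_n)\to T_f(t,x)$, and (d) follows. ∎

### B. Lagrangian equilibria and fields of vision

Let $X$ be the set of $\Lambda$-Lipschitz curves $\mathbb R_+\to\bar\Omega$, which is compact for locally uniform convergence. The game $\operatorname{MFG}(F,m_0)$ is given by $m_0\in\mathcal P(\bar\Omega)$ and a pace law $F(t,\mu,x,v)$, where $\mu\in\mathcal P(\bar\Omega)$. For $Q\in\mathcal P(X)$, set $f_Q(t,x,v)=F(t,e_{t\#}Q,x,v)$.

**(H2)** $F$ is continuous, and $f_Q\in\mathcal F(\Lambda,L)$ for every $Q\in\mathcal P(X)$.

This covers $F=|v|/K(\mu,x)$ with $K$ Lipschitz and bounded between positive constants, as in [4].

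**Definition 2.2.** A measure $Q\in\mathcal P(X)$ is an *equilibrium* if $e_{0\#}Q=m_0$ and $Q$-a.e. $\gamma$ belongs to $\operatorname{Opt}(f_Q,0,\gamma(0))$. It has *no ties* if $\operatorname{Opt}(f_Q,0,x)$ is a singleton for $m_0$-a.e. $x$.

**Proposition 2.3.** *Under (H1) and (H2), an equilibrium exists. The same holds if $m_0$ is carried by two disjoint compact sets whose agents are assigned different targets.*

*Proof.* As in [3], [7], associate with $Q$ the set of measures with initial marginal $m_0$ that are carried by $f_Q$-optimal trajectories. This set is convex, and it is nonempty by measurable selection. Each point in the support of a weak limit is a limit of points in the supports, so Proposition 2.1(d) shows that the correspondence has closed graph. The Kakutani–Fan–Glicksberg theorem gives a fixed point. ∎

We now introduce the region $V(x,u)$ seen from position $x$ with heading $u\in\mathbb S$.

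**(H3)** The map $V:\bar\Omega\times\mathbb S\rightrightarrows\bar\Omega$ has closed graph, and $V(x,u)\subset\{x\}$ for $x\in\Gamma$. If $\mu$ and $\mu'$ coincide on $V(x,u)$, then $F(t,\mu,x,u)=F(t,\mu',x,u)$.

Forward vision is described by two parameters $\theta\in(0,\pi/2)$ and $\eta>0$.

**(H4)** Every $y\in V(x,u)$ satisfies
$$(y-x)\cdot u\ge|y-x|\cos\theta,\qquad|y-x|\le\eta\min\{1/L,\,d_\Gamma(x)\},\tag{2}$$
and every field $f=f_Q$ satisfies
$$f(t,x,u')\le(1+\eta)f(t,x,u)\qquad\text{for all }u,u'\in\mathbb S.\tag{3}$$

**Example 2.4.** Let $w_0(z,u)\in[0,2]$ be smooth and vanish unless $|z|\le1$ and $z\cdot u\ge|z|\cos\theta$. Fix a visual range $R$ and $\eta\le1/2$. Let $\beta:\mathbb R^d\to[0,1]$ be smooth and $1/R$-Lipschitz, with $\beta=0$ where $d_\Gamma\le R/\eta$. For a crowd of $N\ge e^3$ people, set $q=\log N$, $w=\beta(x)w_0((y-x)/R,u)$, and
$$F(\mu,x,u)=1+\varepsilon\Phi,\qquad\Phi=\Big(\frac1N+\int w^q\,d\mu(y)\Big)^{1/q}.$$
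An empty view gives $\Phi=1/e$, while one person, of mass $1/N$, standing where $w=2$ gives $\Phi\ge2/e$.

We have $\Phi\le3$. By Minkowski's inequality, $\Phi$ is $C/R$-Lipschitz in $(t,x)$ when $\mu=e_{t\#}Q$. By $L^q$ duality, $\Phi$ is a supremum of functions of $u$ that are bounded in $C^2(\mathbb S)$, so $|v|(\frac12+\varepsilon\Phi)$ is convex for small $\varepsilon$. Hence (H2)–(H4) hold with $\Lambda=2$ and $L=\eta/R$ as soon as $\varepsilon\le\eta/C$. Here $C$ depends only on $w_0$, and not on $N$, $R$, or $\Omega$.

## III. Further properties of the optimal control problem

### A. Regularity of optimal trajectories

For isotropic speeds, optimal trajectories are shown in [4] to be $C^{1,1}$ by penalization. We need a weaker estimate, for anisotropic fields and with a scale-free constant.

**Lemma 3.1.** *Let $f\in\mathcal F(\Lambda,L)$. Between departure and arrival, every optimal trajectory is $C^1$ and satisfies*
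$$|\dot\gamma(t)-\dot\gamma(t')|\le C\sqrt{L|t-t'|},$$
*where $C$ depends only on $\Lambda$.*

*Proof.* Let $I=[a,a+h]$ lie between departure and arrival, with $h\le1/(\Lambda L)$. Set $w=\gamma(a+h)-\gamma(a)$ and $f_0=f(a,\gamma(a),\cdot)$, which is $\Lambda$-Lipschitz. By (H1), the endpoints are joined by a constant-speed path $\zeta:[0,1]\to\bar\Omega$ with
$$\int_0^1|\dot\zeta-w|^2=\operatorname{length}(\zeta)^2-|w|^2\le3L^2|w|^4.$$
Starting at time $a$, this path can therefore be traversed in time at most $f_0(w)+CLh^2$. That time is at least $h$, since reaching $\gamma(a+h)$ earlier would improve the arrival time by Proposition 2.1(b). Also, $\int_If_0(\dot\gamma)\le h+CLh^2$. Jensen's inequality for $f_0-\Lambda^{-1}|\cdot|$ now gives
$$\Lambda^{-1}\Big(\int_I|\dot\gamma|-|w|\Big)\le\int_If_0(\dot\gamma)-f_0(w)\le CLh^2.$$

Let $u=\dot\gamma/|\dot\gamma|$, and choose $e\in\mathbb S$ with $e\cdot w=|w|$. The bracket equals $\frac12\int_I|\dot\gamma||u-e|^2$. Since $\dot\gamma=u/f(t,\gamma,u)$, we obtain
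$$\frac1h\int_I|\dot\gamma-e/f_0(e)|^2\le CLh.$$
On longer intervals this bound is trivial. Campanato's criterion [16] states that a mean square oscillation of at most $Mh$ on all intervals of length $h$ implies $\frac12$-Hölder continuity with constant $C\sqrt M$. This concludes the proof. ∎

As in [4], let $\mathcal U_f(t,x)$ be the set of initial headings of the trajectories in $\operatorname{Opt}(f,t,x)$, which is empty for $x\in\Gamma$. We call $(t,x,u)$ an *optimal state* if $u\in\mathcal U_f(t,x)$. An optimal trajectory $\gamma$ with heading $u$ stays optimal if it is continued by any optimal trajectory, and the result is $C^1$. Hence
$$\mathcal U_f(t,\gamma(t))=\{u(t)\}\quad\text{strictly between departure and arrival.}\tag{4}$$

### B. Ordering by arrival time

**Definition 3.2.** A field $f$ is *ordered*, with constant $c>0$, if
$$T_f(t,y)\le T_f(t,x)-c|y-x|$$
for every optimal state $(t,x,u)$ and every $y\in V(x,u)$. An equilibrium $Q$ is *ordered* if $f_Q$ is.

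**Theorem 3.3.** *There is $\eta_0(\Lambda,\theta)>0$ with the following property. If $V$ satisfies (2) with $\eta\le\eta_0(\Lambda,\theta)$, then all fields in $\mathcal F(\Lambda,L)$ that satisfy (3) are ordered, with a common constant.*

*Proof.* Here $C$ depends only on $\Lambda$ and $\theta$. Let $\gamma\in\operatorname{Opt}(f,t,x)$ have initial heading $u$ and initial speed $k=1/f(t,x,u)$. Take $y\in V(x,u)$ with $r=|y-x|>0$, and set $h=r/(k\cos\theta)$. For small $\eta$, (2) gives $h<d_\Gamma(x)/\Lambda$, so $\gamma$ has not arrived at time $t+h$. We show that an agent at $y$ reaches $z=\gamma(t+h)$ before $\gamma$ does.

Lemma 3.1 and (2) give
$$\Big|z-x-\frac r{\cos\theta}u\Big|\le Cr\sqrt\eta,\qquad\Big|y-x-\frac r{\cos\theta}u\Big|\le r\tan\theta.$$
For small $\eta$ we thus have $|z-y|\le1/L$, and (H1) provides a path from $y$ to $z$ of length at most $r(\tan\theta+C\sqrt\eta)$. An agent following it from time $t$ stays within $Cr$ of $(t,x)$. By (3) and $Lr\le\eta$, their pace is at most $(1+C\eta)/k$. They therefore reach $z$ ahead of $\gamma$ by at least
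$$\frac rk\Big(\frac{1-\sin\theta}{\cos\theta}-C\sqrt\eta\Big)\ge\frac{1-\sin\theta}{2\Lambda\cos\theta}\,r,$$
if $\eta_0$ is small enough. Since $T_f(t+h,z)=T_f(t,x)$, Proposition 2.1(a) and (b) give the result. ∎

The constant $c$ may be small in a large domain, but the threshold $\eta_0$ is unaffected.

### C. Domain of dependence

Write $f\sim_sg$ if $\min\{T_f,s\}=\min\{T_g,s\}$ and $\operatorname{Opt}(f,t,x)=\operatorname{Opt}(g,t,x)$ whenever $T_f(t,x)<s$. This is an equivalence relation, and it always holds for $s\le0$.

Let $V$ be as in (H3) and let $f$ be ordered with constant $c$. Define
$$\mathcal N_s(f)=\{(t,x,u):\ T_f(t,y)+c|y-x|<s\ \text{ for all }y\in V(x,u)\cup\{x\}\}.$$
This set is open in $\mathbb R_+\times\bar\Omega\times\mathbb S$ because $V$ has closed graph. It contains every optimal state with $T_f(t,x)<s$. It need not contain the other headings at $(t,x)$, and the next result shows that they do not matter.

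**Proposition 3.4.** *Let $f\in\mathcal F(\Lambda,L)$ be ordered, and let $g\in\mathcal F(\Lambda',L')$ for some $\Lambda'\ge\Lambda$ and $L'\ge L$. If $g=f$ on $\mathcal N_s(f)$, then $f\sim_sg$.*

*Proof.* Set $\mathcal N=\mathcal N_s(f)$, $f_\lambda=(1-\lambda)f+\lambda g$, and $T_\lambda=T_{f_\lambda}$. Hypothesis (H1) also holds with $L'$, so the previous results apply uniformly to the fields $f_\lambda$. Every $f$-optimal trajectory arriving before $s$ is $f_\lambda$-admissible. Hence
$$T_\lambda\le T_0\quad\text{on }\{T_0<s\}.\tag{5}$$
Fix $s'<s$, and let $\mathcal I$ be the set of $\lambda\in[0,1]$ with $\min\{T_\lambda,s'\}=\min\{T_0,s'\}$. This set is closed and contains $0$.

*Step 1. If $\lambda\in\mathcal I$, every $f_\lambda$-optimal trajectory $\gamma$ arriving at a time $\tau\le s'$ is $f$-optimal.* Let $t$ lie strictly between departure and arrival. For $t'<t$ we have $T_\lambda(t',\gamma(t))<\tau\le s'$, so this value equals $T_0(t',\gamma(t))$. Letting $t'\uparrow t$ gives $T_0(t,\gamma(t))=\tau$.

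An $f$-optimal trajectory from $(t,\gamma(t))$ is therefore also $f_\lambda$-optimal. By (4), its initial heading is the heading $u(t)$ of $\gamma$. So $(t,\gamma(t),u(t))$ is an optimal state of $f$ and lies in $\mathcal N$, where $f_\lambda=f$. Thus $\gamma$ is $f$-admissible, and $T_0=\tau$ along it.

*Step 2. The set $\mathcal I$ is open in $[0,1]$.* Let $\lambda\in\mathcal I$. We claim that, for $\lambda'$ near $\lambda$, all optimal states of $f_{\lambda'}$ with $T_{\lambda'}\le s'$ lie in $\mathcal N$. Otherwise, there are $\lambda_n\to\lambda$ and such states $(t_n,x_n,u_n)\notin\mathcal N$ converging to some $(t,x,u)\notin\mathcal N$ with $t\le s'$.

If $x\in\Gamma$, then $T_0(t,x)=t<s$ and $V(x,u)\subset\{x\}$, so $(t,x,u)\in\mathcal N$. If $x\notin\Gamma$, Proposition 2.1(d) and Lemma 3.1 show that $(t,x,u)$ is an optimal state of $f_\lambda$ with $T_\lambda\le s'$, so it lies in $\mathcal N$ by Step 1. Both cases are contradictory, which proves the claim.

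By the claim, the $f_{\lambda'}$-optimal trajectories arriving by time $s'$ are $f$-admissible. So $T_0\le T_{\lambda'}$ on $\{T_{\lambda'}\le s'\}$. With (5), this gives $\lambda'\in\mathcal I$.

It follows that $1\in\mathcal I$ for every $s'<s$, so $\min\{T_f,s\}=\min\{T_g,s\}$. Step 1 and the sentence preceding (5) give the two inclusions between the sets of optimal trajectories. ∎

### D. Stability in the absence of state constraints

In this subsection $\partial\Omega\subset\Gamma$, trajectories start at time $0$, and $\varphi_f(x)$ stands for $\varphi_f(0,x)$. Smoothness of a field refers to its restriction to $|v|=1$, extended in $x$ to a ball containing $\bar\Omega$. We set
$$\|f\|_1=\|f\|_0+\|\nabla_xf\|_0+\|\nabla_vf\|_0,\qquad p=\nabla_vf,\qquad\nu=p/|p|.$$
Note that $\Lambda^{-1}\le|p|\le\Lambda$.

**Lemma 3.5.** *Let $f\in\mathcal F(\Lambda,L)$ be $C^1$. Then*
$$|u-u'|\le C|\nu(t,x,u)-\nu(t,x,u')|\qquad\text{for }u,u'\in\mathbb S.\tag{6}$$
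*Along an optimal trajectory arriving at time $\tau$, set $E(t)=\exp\int_t^\tau\partial_tf(r,\gamma,\dot\gamma)\,dr$. Then*
$$\frac d{dt}(Ep)=E\nabla_xf,\qquad\dot\nu=\frac{\nabla_xf-(\nu\cdot\nabla_xf)\nu}{|p|}.\tag{7}$$

*Proof.* Fix $(t,x)$. Convexity gives $f(u')\ge p(u)\cdot u'+|u-u'|^2/(2\Lambda)$. With $v=u/f(u)$ and $v'=u'/f(u')$, and since $p(u)\cdot v=1$, this yields
$$\nu(u)\cdot(v-v')\ge|u-u'|^2/(2\Lambda^3).$$
Adding the symmetric inequality and using $|v-v'|\le C|u-u'|$ proves (6).

By linearizing (1), the first variation of the final clock value under a perturbation $\psi$ of $\gamma$ is
$$\int_0^\tau E\,(\nabla_xf\cdot\psi+p\cdot\dot\psi)\,dt.\tag{8}$$
Since $\gamma([0,\tau))\subset\Omega$, it vanishes for $\psi$ compactly supported in $(0,\tau)$. This gives the first equation in (7), and normalizing gives the second. ∎

An individual optimal trajectory can jump when the field changes. On average over starting points, however, the dependence is Lipschitz.

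**Proposition 3.6.** *Let $f,g\in\mathcal F(\Lambda,L)$ have $C^{1,1}$ norms at most $M$, and let $A=\{x\in\bar\Omega:d_\Gamma(x)\ge r\}$ with $r>0$. For a.e. $x$, the set $\operatorname{Opt}(f,0,x)$ has a single element $\gamma^f_x$. Moreover, for every $s$,*
$$\int_A\|\gamma_x^f-\gamma_x^g\|_\infty\,dx+\big|A\cap(\{\varphi_f<s\}\triangle\{\varphi_g<s\})\big|\le C\|f-g\|_1,$$
*where $C$ depends only on $\Omega,\Gamma,\Lambda,L,M,r$.*

*Proof. Step 1: semiconcavity.* Let $d_\Gamma(x)>r/2$ and $t_1=r/(8\Lambda)$. Perturb an optimal trajectory from $x$ by $\psi(t)=(1-t/t_1)_+h$, where $|h|\le r/(16\Lambda^2)$. The perturbed path stays in $\bar\Omega$. By (7), (8), and the $C^{1,1}$ bound,
$$\varphi_f(x+h)\le\varphi_f(x)-E(0)p(0)\cdot h+C|h|^2.$$
At points of differentiability we thus have $\nabla\varphi_f=-E(0)p(0)$, and so $|\nabla\varphi_f|\ge1/C$. Also, $C\,\mathrm{Id}-D^2\varphi_f$ is a nonnegative matrix-valued measure. Testing its trace against a cutoff and using the Lipschitz bound on $\varphi_f$ gives
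$$|D^2\varphi_f|(\{x\in\Omega:d_\Gamma(x)\ge3r/4\})\le C.\tag{9}$$

*Step 2: comparison of two trajectories.* Let $\gamma\in\operatorname{Opt}(f,0,x)$ and $\tilde\gamma\in\operatorname{Opt}(g,0,\tilde x)$ start at differentiability points of $\varphi_f$ and $\varphi_g$ in $\{d_\Gamma>r/2\}$. By (6), their headings satisfy
$$|u-\tilde u|\le C\big(|\gamma-\tilde\gamma|+|\nu-\tilde\nu|+\|f-g\|_1\big).$$
Apply Grönwall's inequality to $\dot\gamma=u/f(t,\gamma,u)$ and to the equation for $\nu$, and use Proposition 2.1(b) for the arrival times $\tau,\tilde\tau$. We get
$$\|\gamma-\tilde\gamma\|_\infty+\sup_{t<\min\{\tau,\tilde\tau\}}|\dot\gamma-\dot{\tilde\gamma}|+|\tau-\tilde\tau|\le C\big(|x-\tilde x|+|\nabla\varphi_f(x)-\nabla\varphi_g(\tilde x)|+\|f-g\|_1\big).\tag{10}$$
Taking $f=g$ and $x=\tilde x$ proves uniqueness for a.e. $x$, since $r$ is arbitrary.

*Step 3: comparison of the gradients.* Let $\varphi_\lambda$ be the value function of $f_\lambda=(1-\lambda)f+\lambda g$. It is Lipschitz in $(\lambda,x)$. As a function of $\lambda$, the clock of a fixed optimal path touches $\varphi_\lambda(x)$ from above. Hence, for a.e. $(\lambda,x)$,
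$$\partial_\lambda\varphi_\lambda(x)=\int_0^\tau E(t)\,(g-f)(t,\gamma,\dot\gamma)\,dt,$$
where $\gamma$, $\tau$, and $E$ are those of $f_\lambda$ at $x$. Apply (10) with both fields equal to $f_\lambda$. For $|h|\le r/4$ and a.e. $(\lambda,x)\in[0,1]\times A$,
$$|\partial_\lambda\varphi_\lambda(x+h)-\partial_\lambda\varphi_\lambda(x)|\le C\|f-g\|_1\big(|h|+|\nabla\varphi_\lambda(x+h)-\nabla\varphi_\lambda(x)|\big).$$
By (9), the integral of the right side over $A$ is at most $C\|f-g\|_1|h|$. Integrating in $\lambda$, dividing by $|h|$, and letting $h\to0$ along the coordinate axes gives
$$\int_A|\nabla\varphi_g-\nabla\varphi_f|\,dx\le C\|f-g\|_1.$$
With (10), this bounds the first term in the statement.

*Step 4: the sublevel sets.* Let $H$ be the truncation of $\varphi_f-s$ to $[-\varepsilon,\varepsilon]$. Let $\beta\ge0$ be a smooth cutoff equal to $1$ on $A$ and supported in the set in (9). Then
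$$|A\cap\{|\varphi_f-s|<\varepsilon\}|\le C\int\beta\nabla H\cdot\nabla\varphi_f=-C\int H\,d\big(\operatorname{div}(\beta\nabla\varphi_f)\big)\le C\varepsilon.$$
Since $|\varphi_f-\varphi_g|\le C\|f-g\|_0$, this bounds the second term. ∎

## IV. Uniqueness of equilibria

### A. Nonsmooth games with state constraints

We return to a general target and assume that each agent has a blind zone, which may be arbitrarily small.

**(H5)** There is $r_0>0$ such that $|y-x|\ge r_0$ whenever $y\in V(x,u)$.

Even without interaction, an agent equidistant from two exits has a choice, so ties must be taken into account. A *tie-breaking rule* is a Borel map $\sigma$ that assigns to each $x\in\bar\Omega$ and each nonempty compact $A\subset X$ a probability measure $\sigma(x,A)$ carried by $A$. Compact sets are given the Hausdorff topology, and rules exist by measurable selection. By Proposition 2.1(d), the map $(f,x)\mapsto\operatorname{Opt}(f,0,x)$ is upper semicontinuous, hence Borel. So we can define the best response
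$$B_\sigma(f)=\int\sigma(x,\operatorname{Opt}(f,0,x))\,dm_0(x).$$

We say that $Q$ *follows* $\sigma$ if $Q=B_\sigma(f_Q)$. Such a $Q$ is an equilibrium. Conversely, every equilibrium follows some rule: disintegrate $Q=\int Q_x\,dm_0(x)$, set $\sigma(x,A)=Q_x$ when $Q_x(A)=1$, and use any fixed rule otherwise. An equilibrium with no ties follows every rule.

**Lemma 4.1.** *If $f\sim_sg$, then $e_{t\#}B_\sigma(f)$ and $e_{t\#}B_\sigma(g)$ coincide on $\{T_f(t,\cdot)<s\}$ for every $t$.*

*Proof.* Agents with $T_f(0,x)<s$ have the same optimal trajectories for both fields, so they make the same choice. By Proposition 2.1(a), the other agents never enter $\{T_f<s\}=\{T_g<s\}$ under either field. ∎

**Theorem 4.2.** *Consider $\operatorname{MFG}(F,m_0)$ under (H1)–(H3) and (H5), with any $m_0\in\mathcal P(\bar\Omega)$, and let $\sigma$ be a tie-breaking rule.*

*(a) Let $Q$ be an equilibrium that follows $\sigma$ and is ordered with constant $c$. For every $Q_0\in\mathcal P(X)$, the iterates $Q_{n+1}=B_\sigma(f_{Q_n})$ satisfy*
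$$Q_n=Q\qquad\text{for all }n>1+\frac{\Lambda D\operatorname{diam}\Omega}{c\,r_0}.$$
*In particular, no other equilibrium follows $\sigma$. If $Q$ has no ties, it is the only equilibrium.*

*(b) If (H4) holds with $\eta\le\eta_0(\Lambda,\theta)$, then exactly one equilibrium follows $\sigma$, and it is ordered.*

*Proof.* Set $\delta=cr_0$ and $f_n=f_{Q_n}$. For a field $f$ that is ordered with constant $c$, (H5) gives
$$(t,x,u)\in\mathcal N_{s+\delta}(f)\quad\Longrightarrow\quad V(x,u)\subset\{T_f(t,\cdot)<s\}.\tag{11}$$

(a) We show by induction that $f_Q\sim_{n\delta}f_n$, the case $n=0$ being trivial. If this holds for $n$, then Lemma 4.1, (H3), and (11) give $f_{n+1}=f_Q$ on $\mathcal N_{(n+1)\delta}(f_Q)$. Proposition 3.4 gives the relation for $n+1$.

Once $n\delta>\Lambda D\operatorname{diam}\Omega$, the two fields have the same optimal trajectories from time $0$, so $Q_{n+1}=Q$. The last two assertions follow by starting the iteration at another equilibrium, with a rule that it follows.

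(b) By Theorem 3.3, all fields $f_Q$ are ordered with a common constant $c$. Start from any $Q_0$. If $f_n\sim_{n\delta}f_{n+1}$, then Lemma 4.1, (H3), and (11) give $f_{n+2}=f_{n+1}$ on $\mathcal N_{(n+1)\delta}(f_{n+1})$. Hence $f_{n+1}\sim_{(n+1)\delta}f_{n+2}$. By induction, the sequence $(Q_n)$ is eventually constant. Its final value follows $\sigma$, and (a) gives uniqueness. ∎

Part (a) involves no smallness. Here is an application to the isotropic model of [4].

**Corollary 4.3.** *Let $\Omega$ be the unit ball, $\Gamma=\partial\Omega$, and $F=|v|/K(\mu,x)$, with $K$ Lipschitz for the Wasserstein distance $W_1$ and in $x$, and bounded between positive constants. Assume that $K(\mu,x)$ depends only on the restriction of $\mu$ to $V(x)=\{y\in\bar\Omega:|y|\ge|x|+r_0\}$, for some $r_0>0$. Assume also that $K$ and $m_0$ are invariant under orthogonal maps and that $m_0(\{0\})=0$. Then there is exactly one equilibrium, and it is invariant.*

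*Proof.* If $Q$ is invariant, the speed depends only on $(t,|x|)$. If $\gamma$ is optimal and $e\in\mathbb S$, the curve $|\gamma|e$ is then admissible and optimal. By Proposition 2.1(c) and Lemma 3.1, $\gamma$ moves radially outward at full speed. It is therefore unique unless it starts at $0$.

For $y\in V(x)$, going from radius $|x|$ to radius $|y|$ takes time at least $r_0/\Lambda$, while $|y-x|\le2$. By Proposition 2.1(b), $f_Q$ is ordered with a constant independent of $Q$. Moreover, $B_\sigma(f_Q)$ is invariant. The iteration in the proof of Theorem 4.2(b), started at an invariant $Q_0$, thus produces an invariant ordered equilibrium with no ties. Theorem 4.2(a) concludes the proof. ∎

### B. Random terrains

Let $b_1,b_2,\dots$ be smooth nonnegative functions on $\mathbb R_+\times\bar\Omega$ with $\sum_j\|b_j\|_\infty\le\Lambda$ and $\sum_j\operatorname{Lip}(b_j)\le L$. Assume that, for every point and every neighborhood of it, some $b_j$ is positive at the point and supported in the neighborhood. Such families exist with $\sum_j\|b_j\|_{C^k}$ arbitrarily small, for any given $k$. For $\xi\in[0,1]^{\mathbb N}$, set
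$$F^\xi(t,\mu,x,v)=F(t,\mu,x,v)+\sum_j\xi_jb_j(t,x)|v|.$$

**Theorem 4.4.** *Assume (H1)–(H5) with $2\eta\le\eta_0(2\Lambda,\theta)$, and let $m_0\in\mathcal P(\bar\Omega)$. If the $\xi_j$ are independent and uniform on $[0,1]$, then almost surely $\operatorname{MFG}(F^\xi,m_0)$ has exactly one equilibrium, and it has no ties.*

*Proof.* The perturbed fields lie in $\mathcal F(2\Lambda,2L)$, and (2) and (3) hold with $2L$ and $2\eta$. So these fields are ordered with a common constant $c$. Set $\delta=cr_0$ and fix a rule $\sigma$. By the proof of Theorem 4.2, one equilibrium $Q^\xi$ follows $\sigma$. It is obtained by a fixed number of best responses, so it is a Borel function of $\xi$. Let $f^\xi$ be its field.

By Theorem 4.2(a) and Fubini's theorem, it suffices to fix $x_0\notin\Gamma$ and show that $\operatorname{Opt}(f^\xi,0,x_0)$ is almost surely a singleton. Write $s(\xi)=T_{f^\xi}(0,x_0)$. Let $Z_j$ be the set of $\xi$ for which there are $\gamma,\tilde\gamma\in\operatorname{Opt}(f^\xi,0,x_0)$ such that

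- $b_j(t,\gamma(t))>0$ for some $t\in(0,s(\xi))$;
- $b_j$ vanishes on the graph of $\tilde\gamma$;
- $T_{f^\xi}>s(\xi)-\delta/2$ on the support of $b_j$.

Two distinct optimal trajectories differ at some $t\in(0,s(\xi))$, so every $\xi$ with a tie at $x_0$ belongs to some $Z_j$. Each $Z_j$ is a projection of a Borel set, hence measurable. We show that it has probability zero.

Let $\xi\in Z_j$, and let $\xi'\in[0,1]^{\mathbb N}$ be obtained by adding $\lambda$ to $\xi_j$. Set $f=f^\xi$, $g=f^{\xi'}$, and $s_0=s(\xi)-\delta/2$. If $f\sim_rg$, then Lemma 4.1 and (H3) give
$$g(t,x,u)=f(t,x,u)+\lambda b_j(t,x)\quad\text{whenever }V(x,u)\subset\{T_f(t,\cdot)<r\}.\tag{12}$$
Since $b_j=0$ on $\{T_f<s_0\}$, (11) then gives $g=f$ on $\mathcal N_{\min\{r+\delta,s_0\}}(f)$. Repeated use of Proposition 3.4 yields $f\sim_{s_0}g$, so (12) holds with $r=s_0$.

Both fields are ordered. A trajectory that is optimal for either one and arrives by time $s(\xi)$ therefore sees only points of $\{T_f<s_0\}=\{T_g<s_0\}$. So (12) holds along it. In particular, $\tilde\gamma$ is $g$-admissible, and $s(\xi')\le s(\xi)$. There are now two cases.

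- If $\lambda<0$, then $\gamma$ is $g$-admissible, with $g(t,\gamma,\dot\gamma)<1$ on an interval. Proposition 2.1(c) gives $s(\xi')<s(\xi)$.
- If $\lambda>0$, then the $g$-optimal trajectories from $(0,x_0)$ are $f$-admissible, so $s(\xi')=s(\xi)$.

If two points of $Z_j$ differed only in the $j$-th coordinate, the values of $s$ at these points would be both equal and different. So $Z_j$ meets each line in that direction at most once, and it has probability zero. ∎

### C. Smooth games without a blind zone

Without (H5), agents with arbitrarily close arrival times interact. We control this interaction through Proposition 3.6.

**(H6)** We have $\partial\Omega\subset\Gamma$ and, for $u\in\mathbb S$,
$$F(t,\mu,x,u)=G\Big(x,u,\int\chi(x,u,y)\,d\mu(y)\Big),$$
with $G\in C^2(\mathbb R^d\times\mathbb S\times\mathbb R^k)$ and $\chi\in C^2(\mathbb R^d\times\mathbb S\times\mathbb R^d;\mathbb R^k)$. The kernel $\chi$ vanishes for $x\in\bar\Omega$ and $y\in\bar\Omega\setminus V(x,u)$, and for $y$ in a fixed neighborhood of $\Gamma$. It vanishes on $\{y=x\}$ together with its first and second derivatives.

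The last condition is automatic for a $C^2$ kernel that vanishes outside the cone in (2). Example 2.4 satisfies (H6) when $\partial\Omega\subset\Gamma$.

**Theorem 4.5.** *Consider $\operatorname{MFG}(F,m_0)$ under (H1)–(H3) and (H6), and let $m_0$ have a bounded density. Then equilibria have no ties, and at most one of them is ordered. If moreover (H4) holds with $\eta\le\eta_0(\Lambda,\theta)$, there is exactly one equilibrium.*

*Proof. Step 1: regularity.* Let $Q$ be an equilibrium. Its trajectories are $C^1$ until arrival, and $\chi$ vanishes near $\Gamma$. So $f_Q$ is $C^1$ and $\nabla_vf_Q$ is Lipschitz. By (7) and (6), velocities are then uniformly Lipschitz until arrival. Hence $f_Q$ is $C^{1,1}$, and Proposition 3.6 shows that $Q$ has no ties. Write $\gamma_z$ for the trajectory starting at $z$, and $\tau(z)$ for its arrival time.

Agents starting close enough to $\Gamma$ stay in the neighborhood where $\chi$ vanishes. So there is $r>0$, independent of $Q$, such that only agents starting in $A=\{d_\Gamma\ge r\}$ contribute to the integrals below.

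*Step 2: localization.* Suppose that $Q$ is ordered with constant $c$. Take a smooth function $\rho$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, and set $\chi_\delta=\rho(c|y-x|/\delta)\,\chi$. Since $\chi$ vanishes to second order on the diagonal, the $C^2$ norm $\omega(\delta)$ of $\chi_\delta$, for $x,y$ in a ball containing $\bar\Omega$, tends to $0$ with $\delta$. For $s\ge0$, define
$$g(t,x,u)=G\Big(x,u,\int_{\{\tau<s\}}\chi(x,u,\gamma_z(t))\,dm_0(z)+\int_{\{s\le\tau<s+\delta\}}\chi_\delta(x,u,\gamma_z(t))\,dm_0(z)\Big).$$

Without the second integral, this is the field $f_P\in\mathcal F(\Lambda,L)$, where $P$ is obtained from $Q$ by replacing the trajectories with $\tau\ge s$ by a constant curve in $\Gamma$. The second integral changes the field by an amount that is uniformly small in $C^2$ with respect to $(x,u)$. Thus, for small $\delta$, the field $g$ belongs to some $\mathcal F(2\Lambda,L')$ and has bounded $C^{1,1}$ norm, with constants independent of $s$ and $\delta$.

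Let $(t,x,u)\in\mathcal N_{s+\delta}(f_Q)$ and $\gamma_z(t)\in V(x,u)$. Then
$$\tau(z)\le T_{f_Q}(t,\gamma_z(t))<s+\delta-c|\gamma_z(t)-x|.$$
So $\tau(z)<s+\delta$, and if $\tau(z)\ge s$, then $\chi_\delta=\chi$ at $(x,u,\gamma_z(t))$. Hence $g=f_Q$ on $\mathcal N_{s+\delta}(f_Q)$, and Proposition 3.4 gives
$$f_Q\sim_{s+\delta}g.\tag{13}$$

*Step 3: comparison.* Let $Q$ and $\tilde Q$ be ordered equilibria, with a common constant $c$, and suppose that $f_Q\sim_sf_{\tilde Q}$. Construct $g$ and $\tilde g$ as in Step 2. The sets $\{\tau<s\}$ and $\{\tilde\tau<s\}$ coincide, and so do the first integrals in the two definitions. By (13), the second integrals differ by
$$\int_{A\cap\{\tau\ge s\}}\Big[\mathbf 1_{\{\varphi_g(z)<s+\delta\}}\chi_\delta(x,u,\gamma^g_z(t))-\mathbf 1_{\{\varphi_{\tilde g}(z)<s+\delta\}}\chi_\delta(x,u,\gamma^{\tilde g}_z(t))\Big]\,dm_0(z).$$
Proposition 3.6 and the smoothness of $G$ therefore give
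$$\|g-\tilde g\|_1\le C\,\omega(\delta)\,\|m_0\|_{L^\infty}\,\|g-\tilde g\|_1,$$
with $C$ independent of $s$ and $\delta$. Fix $\delta$ so small that the factor is less than $1$. Then $g=\tilde g$, and (13) yields $f_Q\sim_{s+\delta}f_{\tilde Q}$.

Starting from $s=0$, we pass $\Lambda D\operatorname{diam}\Omega$ in finitely many steps. The two equilibria then have the same optimal trajectories and no ties, so $Q=\tilde Q$. The last assertion follows from Proposition 2.3 and Theorem 3.3. ∎

## V. Sharpness of the angle of vision

Let $\vartheta\in C_c^\infty(0,1)$ be nonnegative and nonzero. Let $\kappa:[-1,1]\to\mathbb R_+$ be smooth, nondecreasing, and positive on $(0,1]$. Set
$$\chi_0(z,u)=\vartheta(|z|)\,\kappa(z\cdot u/|z|).$$
If $\kappa$ vanishes on $[-1,0]$, the opening of the field of vision is exactly 180°. Otherwise it is larger.

**Proposition 5.1.** *Let $d\ge2$ and $0<\eta\le1/2$. There is a game with law*
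$$F(\mu,x,u)=1+\varepsilon\beta(x)\int\chi_0(y-x,u)\,d\mu(y)$$
*and smooth initial density that has two equilibria with different distributions of agents. It satisfies (H1)–(H6) with $\Lambda=2$, except for the requirement $\theta<\pi/2$. The constant $\varepsilon>0$ can be taken arbitrarily small.*

*Proof.* Let $\mathbf e_1,\mathbf e_2$ be the first two coordinate vectors. Let $\Omega$ be the ball of radius $3\ell$ centered at $0$, with $\ell$ large, and set $P^\pm=\pm\ell\mathbf e_1$ and $\Gamma=\partial\Omega\cup\{P^+,P^-\}$. Take a smooth $\beta$ with values in $[0,1]$, equal to $0$ where $d_\Gamma\le1/\eta$ and to $1$ where $d_\Gamma\ge2/\eta$. For small $\varepsilon$, the stated hypotheses hold with $L=\eta$.

Choose $r$ with $\vartheta(r)>0$, and set $a^\pm=\pm\frac r2\mathbf e_2$ and $\ell'=|P^+-a^+|$. Let $x^\pm(t)$ be the unit-speed segment from $a^+$ to $P^\pm$, and let $y(t)$ be the one from $a^-$ to $P^-$. Define
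$$I^\pm=\int_0^{\ell'}\beta(x^\pm)\,\chi_0(y-x^\pm,\dot x^\pm)\,dt,\qquad\kappa_0=\kappa\Big(\frac r{2\ell'}\Big)>0.$$
Along $x^-$, the cosine of the angle between $y-x^-$ and the heading equals $r/(2\ell')$, and $|y-x^-|=(1-t/\ell')r$. Along $x^+$, the corresponding cosine is at most $r/(2\ell')$, and $|y-x^+|\ge t$. Hence, for large $\ell$,
$$I^-\ge\kappa_0\,\ell'\int_0^{1/2}\vartheta((1-s)r)\,ds>\kappa_0\|\vartheta\|_\infty\ge I^+.$$
Fix such an $\ell$.

Let $m_0$ be smooth, with mass $\frac12$ in each of the balls of radius $\varepsilon^2$ around $a^+$ and $a^-$. By Proposition 2.3, there is an equilibrium $Q$ of the restricted game in which the first group must go to $P^+$ and the second to $P^-$.

As $\varepsilon\to0$, the pace tends uniformly to $1$. Fastest trajectories to a given point therefore converge to unit-speed segments, uniformly and with velocities converging in $L^2$. In particular, $e_{t\#}Q\to\frac12(\delta_{x^+(t)}+\delta_{y(t)})$.

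An agent of the first group can thus reach $P^+$ along a segment in time at most $\ell'+\varepsilon I^+/2+o(\varepsilon)$, because $\chi_0$ vanishes near $z=0$. Reaching $P^-$ takes at least $\ell'+\varepsilon I^-/2+o(\varepsilon)$, because every path has length at least $\ell'-\varepsilon^2$ and $\chi_0\ge0$. Reaching $\partial\Omega$ takes more than $2\ell$. These estimates are uniform over the group, and the symmetric ones hold for the second group.

For small $\varepsilon$, no agent gains by changing exits, so $Q$ is an equilibrium of the unrestricted game. Exchanging the roles of $P^+$ and $P^-$ gives a second equilibrium, with a different distribution of agents. ∎
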